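# THE LEAST FLIP PROBABILITY FOR ACUTE ANGLES UNDER ARBITRARY RANDOM MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map from $\mathbb R^d$ to $\mathbb R^k$ *flips* an acute angle of a triangle if the image of that angle is not acute. We determine how small a random map can make the probability of a flip, in the worst case over all angles of size at most $\theta$ in all triangles. For every $k<d$ and $\theta\in(0,\pi/2)$ the answer is $\min\{\rho,1/2\}^k$, up to a factor $\exp(O(\sqrt{k\log(k+2)}))$. Here $\rho$ is an explicit function of $\theta$ and $k/d$ lying between $\tan(\theta/2)$ and $\sin\theta$. The main work is the lower bound, which assumes no linearity, continuity or symmetry. It shows that, when $k$ and $d/k$ tend to infinity, the Gaussian flip probability computed by Durrant and Kabán has the best possible exponential rate exactly when $\theta\le 30^\circ$.

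## 1. Statement of Theorem and Proof

**Theorem 1** (Least Flip Probability). *Let $1\le k<d$ and $\theta\in(0,\pi/2)$. By a random map we mean any family $F=(F(\mathbf x))_{\mathbf x\in\mathbb R^d}$ of random vectors in $\mathbb R^k$. Put*

$$q_{k,d}(\theta)=\inf_F\ \sup_{\angle\mathbf{bac}\le\theta}\ \Pr\big[(F(\mathbf b)-F(\mathbf a))^T(F(\mathbf c)-F(\mathbf a))\le0\big],\tag{1.1}$$

*where $\mathbf a,\mathbf b,\mathbf c\in\mathbb R^d$ are distinct. For $0<\mu\le1$ define $\rho(\theta,\mu)>0$ by*

$$\rho(\theta,\mu)^2=\max_{T>0}\ \frac{T\sin^2\theta}{1+T\cos^2\theta}\,\Big[(1+T)\,\mu^\mu(1-\mu)^{1-\mu}\Big]^{-1/\mu}.\tag{1.2}$$

*Write $\rho=\rho(\theta,k/d)$ and $\Lambda=\sqrt{k\log(k+2)}$. There is an absolute constant $C$ for which the following hold.*

(1) *The better of a random orthogonal projection and a random hash onto an acute set gives*
$$q_{k,d}(\theta)\le C\sqrt k\,\min\{\rho,\tfrac12\}^k.$$

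(2) *No random map does much better:*
$$q_{k,d}(\theta)\ge e^{-C\Lambda}\min\{\rho,\tfrac12\}^k.$$

(3) *Let $f_k(\theta)=\int_0^\theta\sin^{k-1}\phi\,d\phi\big/\int_0^\pi\sin^{k-1}\phi\,d\phi$, which is the flip probability of Gaussian random projection* [8]. *If $d\ge k^{3/2}$, then $q_{k,d}(\theta)$ is within a factor $e^{C\Lambda}$ of $\min\{f_k(\theta),2^{-k}\}$. If $\theta$ is fixed, $k\to\infty$ and $d/k\to\infty$, then*
$$q_{k,d}(\theta)^{1/k}\to\min\{\sin\theta,\tfrac12\},\qquad f_k(\theta)^{1/k}\to\sin\theta .$$

### 1.1. Outline of proof and preliminaries

For a linear map, the probability in (1.1) is the flip probability of the vectors $\mathbf b-\mathbf a$ and $\mathbf c-\mathbf a$. For general maps, two features of (1.1) are needed to avoid triviality. A zero dot product counts as a flip, since otherwise a constant map would be perfect. The apex $\mathbf a$ is arbitrary, since otherwise all other points could be sent to a single point.

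The two constructions in part 1 can be mixed. On a bounded set, hash in $j$ coordinates and use a very small multiple of a Gaussian projection in the other $k-j$. A flip then requires both a collision and a flip of the projection, and has probability at most $4\cdot2^{-j}f_{k-j}(\theta)$. At $\theta=\pi/6$ all these maps have the same rate, so a sharp lower bound must account for every $j$ at once.

We show that, at suitable scales, an arbitrary map can be analysed like such a mixture. The image of a tiny cube fills out some number $j$ of the dimensions of the image of a much larger cube. In these dimensions a volume argument gives a factor $2^{-j}$. In the other $k-j$ dimensions we use the fact that an increment of $F$ changes sign when its endpoints are exchanged, and a waist inequality gives a factor $\rho^{k-j}$. The main task is to show that these factors multiply.

Besides the theorems of Carathéodory and John we use two published results.

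* **Acute sets** [9, Theorem 1]. There are $2^{k-1}+1$ points in $\mathbb R^k$ any three of which form an acute triangle.
* **Waist of the sphere** ([10], in the form [1, Theorem 4.1]). Let $1\le m\le d-1$ and let $\Phi:\mathbb S^{d-1}\to\mathbb R^m$ be odd and continuous. For every $\tau>0$, the $\tau$-neighbourhood of $\Phi^{-1}(0)$ has at least the measure of the $\tau$-neighbourhood of a great subsphere $\mathbb S^{d-1-m}$.

Throughout, $\kappa=k+2$. The number $f_n(\theta)$ is the normalised measure of a cap of angular radius $\theta$ in $\mathbb S^n$. Its numerator equals $\sin^n\theta\int_0^1t^{n-1}(1-t^2\sin^2\theta)^{-1/2}dt$, so for $0<\beta\le\theta\le\pi/2$,

$$\frac{\sin^n\theta}{\pi n}\le f_n(\theta)\le\frac{\sin^n\theta}{2},\qquad\frac{f_n(\beta)}{f_n(\theta)}\ge\cos\theta\,\frac{\sin^n\beta}{\sin^n\theta}.\tag{1.3}$$

For $T>0$ define acute angles $\tau,\beta$ by

$$\tan^2\tau=\frac{T\sin^2\theta}{1+T\cos^2\theta},\qquad\sin^2\beta=\frac{\sin^2\theta}{1+T\cos^2\theta}.\tag{1.4}$$

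As $T$ increases, $\tau$ runs through $(0,\theta)$, and

$$\cos\tau\cos\beta=\cos\theta,\qquad\tan\tau=\sqrt T\sin\beta,\qquad\cos\tau\sin\beta=\frac{\sin\theta}{\sqrt{1+T}}.\tag{1.5}$$

For $1\le m<d$ let $B_m=\mathrm B(\frac m2,\frac{d-m}2)$, with $\mathrm B$ the beta function, and put
$$J_m(T)=B_m^{-1}\tan^m\tau\,(1+T)^{-d/2}.$$
The following facts are verified in the Appendix.

* **(R1)** $\rho(\theta,\mu)$ increases with $\theta$ and decreases with $\mu$. Moreover $e^{-\mu}\sin\theta\le\rho(\theta,\mu)\le\sin\theta$ and $\rho(\theta,1)=\tan(\theta/2)$.
* **(R2)** $J_m$ attains its maximum at some $T\le m/(d\cos\theta)$. This maximum lies between $C_0^{-1}\rho(\theta,m/d)^m$ and $C_0\sqrt m\,\rho(\theta,m/d)^m$, with $C_0$ absolute.
* **(R3)** If $\theta\le\pi/3$, then $\int_0^\infty J_k(T)\,dT/T\le14\max J_k$.

We need four lemmas. The first discards outliers in an affinely invariant way. For an affine function $h$ write $\|h\|_A=\sup_A|h|$ and $\operatorname{osc}_Ah=\sup_Ah-\inf_Ah$. For bounded sets in $\mathbb R^k$, write $A\prec B$ if $\|h\|_A\le\kappa\|h\|_B$ for every affine $h$.

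**Lemma 2** (Cores).

(a) *In a finite list of bounded sets $A_1,\dots,A_M$, at most $k+1$ members fail to satisfy $A_i\prec\bigcup_{l\ne i}A_l$.*

(b) *Every finite nonempty set $Y$ has a subset $Y_0$ of at most $k+1$ points with $Y\prec Y_0$.*

(c) *Let $\nu$ be a finitely supported probability measure and $0<\delta<\kappa^{-2}$. There is a compact convex set $K$, the $\delta$-core of $\nu$, such that $\nu(K)\ge1-\kappa^2\delta$ and $K\prec A$ whenever $\nu(A)\ge1-\delta$.*

*Proof.* Any $\kappa$ points satisfy an affine dependence. The point $z$ with the largest coefficient in absolute value satisfies $\{z\}\prec\{\text{the other points}\}$. If $\kappa$ sets failed in (a), choosing a witnessing point from each would contradict this.

For (b), take a simplex of maximal volume in the affine hull of $Y$, with vertices in $Y$. All barycentric coordinates of points of $Y$ then have absolute value at most 1.

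For (c), let $K$ consist of the points $z$ with $\{z\}\prec A$ for every $A\subseteq\operatorname{supp}\nu$ of mass at least $1-\delta$. This set is compact and convex. Suppose $\nu(K^c)>\kappa^2\delta$. Draw $z_1,\dots,z_\kappa$ independently from $\nu$ conditioned on $K^c$, and let $A_i$, a function of $z_i$, witness that $z_i\notin K$. By a union bound, with positive probability $z_l\in A_i$ for all $l\neq i$. This contradicts the first observation. □

The next lemma develops the volume argument of Danzer and Grünbaum [5].

**Lemma 3** (Slabs). *Let $\nu$ be a finitely supported probability measure on an affine space of dimension $j\le k$. For $\alpha\ne\alpha'$ let $\omega(\alpha,\alpha')$ be the least value of*
$$\nu\{z:h(z)\notin(-1/\kappa,\,1+1/\kappa)\}$$
*over affine $h$ with $h(\alpha)=0$ and $h(\alpha')=1$. Put $\omega(\alpha,\alpha)=1$. Then $\omega$ is symmetric, and $\mathrm E_{\nu\otimes\nu}\,\omega\ge2^{-j}/(17\kappa)$.*

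*Proof.* Replacing $h$ by $1-h$ gives the symmetry. Let $\Sigma_{\alpha\alpha'}$ be a minimising open slab, and let $\Sigma_{\alpha\alpha}=\emptyset$. We claim that every nonempty $A\subseteq\operatorname{supp}\nu$ contains a point $\gamma$ such that

$$\Pr[\gamma\notin\Sigma_{\alpha\alpha'}]\ge\vartheta:=\frac{2^{-j}}{2e\kappa}\tag{1.6}$$

when $\alpha,\alpha'$ are drawn independently from $\nu$ conditioned on $A$.

This is clear if $A$ is a single point. Otherwise let $P=\operatorname{conv}A$, place the origin in $P$, and normalise volume in the span of $P$ so that $|P|=1$. The translates $P_\alpha=P+(1+2/\kappa)\alpha$ all lie in $(2+2/\kappa)P$, whose volume is at most $e2^j$. By Cauchy–Schwarz,
$$\mathrm E|P_\alpha\cap P_{\alpha'}|=\int\Pr[z\in P_\alpha]^2\,dz\ge2^{-j}/e.$$
A point of $P_\alpha\cap P_{\alpha'}$ corresponds to two points of $P$ that differ by $(1+2/\kappa)(\alpha'-\alpha)$. They cannot both lie in $\Sigma_{\alpha\alpha'}$, so $|P_\alpha\cap P_{\alpha'}|\le2|P\setminus\Sigma_{\alpha\alpha'}|$. Hence some $z\in P$ lies outside $\Sigma_{\alpha\alpha'}$ with probability at least $2^{-j}/(2e)$. Write $z$ as a convex combination of at most $\kappa$ points of $A$. A slab that misses $z$ misses one of these points, which proves (1.6).

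Apply the claim repeatedly, each time removing the point it provides. Let $t_i$ be the mass remaining before the $i$-th removal. Then
$$\mathrm E\,\omega\ge\vartheta\sum_i(t_i-t_{i+1})\,t_i^2\ge\vartheta/3,$$
and $6e<17$. □

From now on $(\mathbf v,\mathbf y)$ is a uniformly random pair of unit vectors in $\mathbb R^d$, conditioned to make an angle of at most $\theta$. We write $H_\psi=\{u:u^T\psi\le0\}$.

**Lemma 4** (Odd families). *Let $\theta\le\pi/3$ and $0\le m\le k$. Let $(P_{\mathbf v})$ be a measurable family of probability measures on $\mathbb R^m$, such that $P_{-\mathbf v}$ is the image of $P_{\mathbf v}$ under $u\mapsto-u$. Then, with $C_1$ absolute,*
$$\mathrm E_{\mathbf y}\inf_{\psi\in\mathbb R^m}\mathrm E\big[P_{\mathbf v}(H_\psi)\mid\mathbf y\big]\ge e^{-C_1\Lambda}\rho^m.$$

*Proof.* The case $m=0$ is trivial. Otherwise let $T\le2m/d$ maximise $J_m$, and take $\tau,\beta$ from (1.4). Put $\zeta=2\sqrt{\log(2m+2)/d}$ and define $\beta'<\beta$ by $\sin\beta'=e^{-\zeta\sqrt T}\sin\beta$.

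For a unit vector $\mathbf p$, let $\bar P_{\mathbf p}$ be the average of $P_{\mathbf v}$ over the cap of radius $\beta'$ about $\mathbf p$. It is continuous in $\mathbf p$ in total variation. Call a unit vector $\psi$ *good at $\mathbf p$* if $\bar P_{\mathbf p}(H_\psi)<1/(m+1)$, and let $Z$ be the set of $\mathbf p$ at which nothing is good.

The origin is not in the convex hull of the vectors good at $\mathbf p$. If it were, Carathéodory's theorem would give at most $m+1$ of them whose halfspaces $H_\psi$ cover $\mathbb R^m$ and have total mass less than 1.

Each $\psi$ is good on an open set, so there is a sequence $(\psi_i)$ whose sets cover the complement of $Z$. Define
$$g_i(\mathbf p)=\Big(\tfrac1{m+1}-\bar P_{\mathbf p}(H_{\psi_i})\Big)_+,\qquad\Phi(\mathbf p)=\sum_i2^{-i}\big(g_i(\mathbf p)-g_i(-\mathbf p)\big)\psi_i .$$
The map $\Phi$ is odd and continuous. If $g_i(-\mathbf p)>0$, then $-\psi_i$ is good at $\mathbf p$. So for $\mathbf p\notin Z$, the vector $\Phi(\mathbf p)$ is a positive multiple of a barycentre of vectors good at $\mathbf p$. In finite dimensions such a barycentre lies in their convex hull, so it is nonzero. Thus $\Phi^{-1}(0)\subseteq Z$, and the waist theorem gives

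$$\Pr[\operatorname{dist}(\mathbf y,Z)\le\tau]\ge\frac1{B_m}\int_0^{\sin^2\tau}t^{\frac m2-1}(1-t)^{\frac{d-m}2-1}dt\ge\frac{2\tan^m\tau\cos^d\tau}{mB_m}.\tag{1.7}$$

Fix $\mathbf y$ within distance $\tau$ of some $\mathbf p\in Z$, and let $\mathbf v'$ be uniform in the cap of radius $\beta'$ about $\mathbf p$. By the spherical cosine rule,
$$\mathbf y^T\mathbf v'=\cos\beta_1\cos\tau_1+\xi\sin\beta_1\sin\tau_1,$$
where $\beta_1\le\beta'$, $\tau_1\le\tau$, and $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The standard tail bound gives $\Pr[\xi<-\zeta]\le e^{-(d-1)\zeta^2/2}\le1/(2m+2)$. Also, by (1.5),
$$\cos\beta'-\cos\beta\ge\tfrac12(\sin^2\beta-\sin^2\beta')=\sin\beta\sin\beta'\sinh(\zeta\sqrt T)\ge\zeta\sin\beta'\tan\tau.$$
Hence $\xi\ge-\zeta$ implies $\mathbf y^T\mathbf v'\ge\cos\beta\cos\tau=\cos\theta$. So all but a fraction $1/(2m+2)$ of the small cap lies in the cap of radius $\theta$ about $\mathbf y$. Since $\mathbf p\in Z$, every $\psi$ satisfies
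$$\mathrm E[P_{\mathbf v}(H_\psi)\mid\mathbf y]\ge\frac1{2m+2}\,\frac{f_{d-1}(\beta')}{f_{d-1}(\theta)}\ge\frac{\cos\theta}{2m+2}\,e^{-d\zeta\sqrt T}\Big(\frac{\sin\beta}{\sin\theta}\Big)^d .$$
Multiplying by (1.7) and using (1.5) gives the lower bound
$$\frac{\cos\theta}{m(m+1)}\,e^{-d\zeta\sqrt T}J_m(T).$$
Finally $d\zeta\sqrt T\le2\sqrt{2m\log(2m+2)}=O(\Lambda)$, and $J_m(T)\ge\rho^m/C_0$ by (R1) and (R2). □

For the last lemma let $N$ be a large integer. A *cell of level $\ell$* is a half-open cube of the grid $N^{-2\ell}\mathbb Z^d$.

**Lemma 5** (Most scales are homogeneous). *Let $\phi:\mathbb R^d\to[0,1]$ be measurable and $\mathbb Z^d$-periodic, and let $\phi_\ell(\mathbf x)$ be its average over the cell of level $\ell$ containing $\mathbf x$. Let $\mathbf x$ be uniform in $[0,1)^d$ and, independently, let $\ell$ be uniform on $N$ consecutive positive integers. Then for every $\mathbf z\in\mathbb R^d$,*
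$$\mathrm E\big|\phi_\ell(\mathbf x+N^{1-2\ell}\mathbf z)-\phi_\ell(\mathbf x)\big|\le2N^{-1/2}+\|\mathbf z\|_1/N.$$

*Proof.* The increments $\phi_\ell-\phi_{\ell-1}$ are orthogonal, so $\mathrm E|\phi_\ell(\mathbf x)-\phi_{\ell-1}(\mathbf x)|\le N^{-1/2}$. The same holds at the shifted point, which is uniform modulo $\mathbb Z^d$. The two points share a cell of level $\ell-1$ except with probability at most $\|\mathbf z\|_1/N$. □

### 1.2. Proof of Theorem 1

*Proof of part 1.* Send the points of $\mathbb R^d$ independently and uniformly to an acute set of size $2^{k-1}+1$. A flip occurs only if $F(\mathbf a)$ equals $F(\mathbf b)$ or $F(\mathbf c)$. Thus $q_{k,d}(\theta)\le4\cdot2^{-k}$. This suffices when $\theta\ge\pi/3$, because then $\rho\ge\tan(\pi/6)>1/2$.

Now let $\theta\le\pi/3$, and let $F$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace. Let $\tau$ be the angle between $\mathbf c-\mathbf a$ and the kernel, so that $\sin^2\tau$ has the $\mathrm{Beta}(\frac k2,\frac{d-k}2)$ law. Given $\tau$, an angle $\theta$ flips with probability $\Pr[\xi\ge\cot\theta\tan\tau]$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Smaller angles flip with no greater probability.

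This probability vanishes for $\tau>\theta$. For $\tau<\theta$, in the parametrisation (1.4), it is at most $(1+T\cos^2\theta)^{1-d/2}$ by (1.3); for $d=2$ this bound is trivial. In the same parametrisation the law of $\tau$ is
$$B_k^{-1}\tan^k\tau\cos^d\tau\,\frac{dT}{T(1+T\cos^2\theta)},\qquad\text{with }\cos^2\tau=\frac{1+T\cos^2\theta}{1+T}.$$
So the flip probability is at most $\int_0^\infty J_k(T)\,dT/T$, and (R2) and (R3) finish the proof. □

*Proof of part 2.* Since $q_{k,d}$ is nondecreasing in $\theta$, and $\rho>1/2$ for $\theta\ge\pi/3$, we may assume $\theta\le\pi/3$. Fix
$$S=\lceil k/\Lambda\rceil\le k,\qquad M=4\kappa^2,\qquad\lambda=\frac1{8\kappa^5},\qquad\varepsilon=\frac{\lambda}{8\kappa^2},\qquad\varepsilon'=\frac{\varepsilon^k}{8\kappa^6}.$$
We let $N\to\infty$ with $k,d,\theta$ fixed. Every $o(1)$ below is uniform in $F$.

**Step 1. The test triangles.** On each cell of level $(2S+2)N+1$ in $[0,1)^d$, replace $F$ by its value at the lowest corner of the cell, and extend periodically. We still call the result $F$. Each realisation now takes finitely many values.

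Independently of $(\mathbf v,\mathbf y)$ and of each other, choose $\mathbf x$ uniformly in $[0,1)^d$ and levels
$$\ell_i\ \text{ uniformly in }\{iN+1,\dots,iN+N\},\qquad0\le i\le2S+1.$$
Conditioning on $\mathbf x$ will always include conditioning on the levels. Let $Q_i(\mathbf x)$ be the cell of level $\ell_i$ containing $\mathbf x$. Let $r_i=N^{1-2\ell_i}$, which is $N$ times its side. Write $*$ for the index $2S+1$, and put $\hat{\mathbf y}=\lfloor N\mathbf y\rfloor/N$, rounding each coordinate.

Given these data, draw the following uniformly and independently:

* points $\mathbf a,\mathbf a'$ from $Q_*(\mathbf x-r_*\mathbf v)$, and points $\mathbf b,\mathbf b'$ from $Q_*(\mathbf x+r_*\mathbf v)$;
* an integer $t\in\{1,\dots,M\}$ and then, for each odd $i<2S$, points $\mathbf c_i^\pm$ from $Q_i(\mathbf x\pm tr_i\hat{\mathbf y})$.

Put
$$u=F(\mathbf b)-F(\mathbf a),\qquad w=|u|^2,\qquad h(z)=u^T(z-F(\mathbf a)).$$
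In a triangle $\mathbf{abc}$, the angle at $\mathbf a$ flips when $h(F(\mathbf c))\le0$, and the angle at $\mathbf b$ flips when $h(F(\mathbf c))\ge w$. Define a near event and $S$ far events:
$$\mathcal N=\{h(F(\mathbf b'))\le0\ \text{ or }\ h(F(\mathbf a'))\ge w\},$$
$$\mathcal F_i=\{h(F(\mathbf c_i^+))\le0\ \text{ or }\ h(F(\mathbf c_i^-))\ge w\}.$$

The two angles tested by $\mathcal N$ are $o(1)$. The two tested by $\mathcal F_i$ equal $\angle(\mathbf v,\mathbf y)+o(1)$, and $\angle(\mathbf v,\mathbf y)<\theta$ almost surely. So with probability $1-o(1)$, all the points lie in $[0,1)^d$, and the corners that replace them are distinct and give tested angles of at most $\theta$.

For a realisation of $F$, let $\bar q$ be the largest of the probabilities of these $S+1$ events. If $q$ is the supremum in (1.1) for the original random map, then

$$\mathrm E_F\,\bar q\le2(S+1)q+o(1).\tag{1.8}$$

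From now on we fix an arbitrary realisation and bound $\bar q$ from below.

**Step 2. Choosing four scales.** Let $\nu_i=\nu_i(\mathbf x)$ be the law of $F$ at a uniform point of $Q_i(\mathbf x)$. For $i\le2S$ let $K_i=K_i(\mathbf x)$ be its $\delta_i$-core, where $\delta_i=(40\kappa^3)^{i-2S-1}$. All auxiliary choices below are made by fixed rules from the objects they refer to.

By John's theorem, the affine hull of $K_i$ has a Euclidean metric $|\cdot|_i$ in which $K_i$ has diameter at most 1 and

$$|g(z)-g(z')|\le\kappa\,|z-z'|_i\operatorname{osc}_{K_i}g\quad\text{for all affine }g.\tag{1.9}$$

For $i'>i$, the measures $\nu_{i'}$ average to $\nu_i$ over the cell $Q_i$. Hence $\mathrm E\,\nu_{i'}(K_i^c)\le\kappa^2\delta_i$. By Markov's inequality, each of the $4S+1$ conditions

$$\nu_{i+1}(K_i)\ge1-\delta_{i+1}/4\quad(i<2S),\qquad\nu_*(K_i)\ge3/4\quad(i\le2S)\tag{1.10}$$

fails with probability at most $1/(10\kappa)$. So they all hold with probability at least $1/2$. The first family of conditions implies $K_{i+1}\prec K_i$.

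Whenever $\nu_*(K_i)\ge1/2$, let $j_i$ be the least dimension of a flat $L$ in the affine hull of $K_i$ such that
$$\nu_*\{z\in K_i:\operatorname{dist}_i(z,L)\le\varepsilon\}\ge1/2.$$
Under (1.10), the numbers $j_0,j_2,\dots,j_{2S}$ are all defined and lie in $[0,k]$. So $j_{i+2}\le j_i+k/S$ for some even $i\le 2S-2$. Consequently there is a *non-random* even $i$ for which this inequality and (1.10) hold together with probability at least $1/(2S)$.

Fix this $i$, and rename the indices $i,i+1,i+2,*$ as $0,1,2,3$ in all our notation. The four levels remain independent. The events
$$\mathcal G=\{\nu_3(K_0\cap K_2)\ge1/2,\ \ j_2\le j_0+k/S\},$$
$$\mathcal G'=\{\nu_1(K_0)\ge1-\delta_1/4,\ \ K_2\prec K_1\}$$
satisfy

$$\Pr[\mathcal G\cap\mathcal G']\ge\frac1{2S}.\tag{1.11}$$

Neither event involves $\mathbf v$ or $\mathbf y$, and $\mathcal G$ does not involve $\ell_1$.

Partition $K_2$ into *pieces* of $|\cdot|_2$-diameter at most $\varepsilon$, and $K_0$ into pieces of $|\cdot|_0$-diameter at most $\varepsilon'$. The number of pieces can be bounded in terms of $k$ alone. Adding the complement of the core gives two partitions of $\mathbb R^k$. Write $\mathrm{TV}_2$ and $\mathrm{TV}_0$ for total variation distance on these partitions. Uniformly for bounded $\mathbf z$,

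$$\begin{aligned}\mathrm E\,\mathrm{TV}_2\big(\nu_3(\mathbf x+r_3\mathbf z),\nu_3(\mathbf x)\big)&=o(1),\\ \mathrm E\,\mathrm{TV}_0\big(\nu_1(\mathbf x+r_1\mathbf z),\nu_1(\mathbf x)\big)&=o(1).\end{aligned}\tag{1.12}$$

To see the first estimate, fix $\ell_2$ and number the pieces. Apply Lemma 5, with the random level $\ell_3$, to the indicator that $F(\mathbf x)$ lies in the $n$-th piece of $K_2(\mathbf x)$, and sum over $n$. The shifted point stays in $Q_2(\mathbf x)$ with probability $1-o(1)$, and then both points use the same partition. The second estimate is proved in the same way.

**Step 3. The remaining dimensions.** Suppose $\mathcal G$ holds. By the minimality of $j_0$, no flat of smaller dimension comes within $\varepsilon$ of every point of $K_0\cap K_2$. So we can choose $z_0,\dots,z_{j_0}\in K_0\cap K_2$, each at $|\cdot|_0$-distance more than $\varepsilon$ from the affine hull of its predecessors.

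Let $V$ be the span of the vectors $z_l-z_0$. Let $W$ be its $|\cdot|_0$-orthogonal complement in the direction space of $K_0$. Then $\dim W\le k-j_0$.

Split a vector of this direction space as $\psi=\psi_V+\psi_W$. The vectors $z_l-z_0$ have length at most 1 and span a parallelepiped of volume at least $\varepsilon^k$. By Cramer's rule, the coefficients of $\psi_V$ in this basis are at most $\varepsilon^{-k}|\psi|_0$ in absolute value. As the points $z_l$ lie in $K_2$,

$$|u^T\psi_V|\le\kappa\,\varepsilon^{-k}\,|\psi|_0\operatorname{osc}_{K_2}h.\tag{1.13}$$

Call the pair $(\mathbf a,\mathbf b)$ *narrow* if $w<\lambda\operatorname{osc}_{K_2}h$, and *wide* otherwise. This classification is symmetric in $\mathbf a$ and $\mathbf b$. On $\mathcal G$ define
$$D(\mathbf x,\mathbf y)=\inf_{\psi\in W}\Pr\big[\text{narrow and }u^T\psi\le0\mid\mathbf x,\mathbf y\big].$$
Since $u$ takes finitely many values, this is a minimum over finitely many events. *The function $D$ does not involve $\ell_1$.* We will bound it from below using the near event and from above using the far event.

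**Step 4. The two factors multiply.** Put
$$\sigma=\frac{2^{-k/S}e^{-C_1\Lambda}}{68\kappa}\min\{\rho,\tfrac12\}^k .$$
We show that there is a function $R(\mathbf x)\ge0$ such that

$$\mathrm E_{\mathbf y}D(\mathbf x,\mathbf y)\ge\sigma-R(\mathbf x)\ \text{ on }\mathcal G,\qquad\mathrm ER\le4\bar q+o(1).\tag{1.14}$$

Let $\Delta=\Delta(\mathbf x,\mathbf v)$ be the larger of the two distances $\mathrm{TV}_2(\nu_3(\mathbf x\pm r_3\mathbf v),\nu_3(\mathbf x))$. By (1.12), $\mathrm E\Delta=o(1)$. Now condition on $\mathbf x$ and suppose that $\mathcal G$ holds.

Let $L$ be a flat realising $j_2$. Let $A$ be the union of those pieces of $K_2$ that contain a point within $\varepsilon$ of $L$. Then $\nu_3(A)\ge1/2$. There is a map $\pi:A\to L$, constant on pieces, which moves each point by at most $2\varepsilon$.

Apply Lemma 3 to the image under $\pi$ of $\nu_3(\,\cdot\mid A)$. Set $\Omega=\omega(\pi F(\mathbf a),\pi F(\mathbf b))$ if both $F(\mathbf a)$ and $F(\mathbf b)$ lie in $A$, and $\Omega=0$ otherwise. The points $\mathbf a,\mathbf b$ are independent given $\mathbf x,\mathbf v$, and $\Omega$ depends only on the pieces containing their images. Therefore

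$$\mathrm E[\Omega\mid\mathbf x,\mathbf v]\ge\frac{2^{-j_2}}{68\kappa}-2\Delta.\tag{1.15}$$

We claim that for a wide pair,

$$\Pr[\mathcal N\mid\mathbf x,\mathbf v,\mathbf a,\mathbf b]\ge\Omega/4-\Delta.\tag{1.16}$$

If $u=0$ then $\mathcal N$ is certain, so assume $u\ne0$ and $F(\mathbf a),F(\mathbf b)\in A$. By (1.9) and wideness,
$$|h(z)-h(\pi z)|\le2\kappa\varepsilon w/\lambda=w/(4\kappa)\qquad(z\in A).$$
Put $\alpha=\pi F(\mathbf a)$ and $\alpha'=\pi F(\mathbf b)$. Then $h(\alpha')-h(\alpha)\ge w/2$, and the function
$$g=\frac{h-h(\alpha)}{h(\alpha')-h(\alpha)}$$
competes in the definition of $\omega(\alpha,\alpha')$. So one of the sets
$$\{z\in A:g(\pi z)\le-1/\kappa\},\qquad\{z\in A:g(\pi z)\ge1+1/\kappa\}$$
has $\nu_3$-mass at least $\Omega/4$. On the first set, $h(z)\le2\cdot\frac w{4\kappa}-\frac w{2\kappa}=0$. On the second, likewise, $h(z)\ge w$. Both sets are unions of pieces, so testing the first with $\mathbf b'$ or the second with $\mathbf a'$ gives (1.16).

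Let $U$ be the orthogonal projection of $u$ onto $W$, in the standard inner product, when the pair is narrow. Let $U=0$ when it is wide. Let $P_{\mathbf v}$ be the conditional law of $U$ given $\mathbf x,\mathbf v$, reweighted by $\Omega$ and normalised. If the total weight is zero, take the point mass at 0.

Replacing $\mathbf v$ by $-\mathbf v$ exchanges the laws of $\mathbf a$ and $\mathbf b$. Exchanging these points negates $U$ and preserves $\Omega$. So Lemma 4 applies to $(P_{\mathbf v})$ on the space $W$. For every $\psi\in W$, (1.15) and (1.16) give
$$\begin{aligned}\frac{2^{-j_2}}{68\kappa}P_{\mathbf v}(H_\psi)&\le\mathrm E\big[\Omega\,\mathbf 1\{U\in H_\psi\}\mid\mathbf x,\mathbf v\big]+2\Delta\\&\le\Pr[\text{narrow and }u^T\psi\le0\mid\mathbf x,\mathbf v]+4\Pr[\mathcal N\mid\mathbf x,\mathbf v]+6\Delta .\end{aligned}$$
Average over $\mathbf v$ given $\mathbf y$, take the infimum over $\psi$, and average over $\mathbf y$. By Lemma 4 the left side becomes at least
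$$\frac{2^{-j_2}\rho^{k-j_0}e^{-C_1\Lambda}}{68\kappa}\ge\sigma .$$
This proves (1.14), with $R=4\Pr[\mathcal N\mid\mathbf x]+6\,\mathrm E[\Delta\mid\mathbf x]$.

**Step 5. Far points supply a vector $\psi$.** Write $\mathbf x_t=\mathbf x+tr_1\hat{\mathbf y}$ for $t\in\mathbb Z$. Call $(\mathbf x,\mathbf y)$ *regular* if
$$K_1(\mathbf x)\prec\bigcup_{0<|t|\le M}K_1(\mathbf x_t).$$
Let $p=\Pr[\mathcal F_1\mid\mathbf x,\mathbf y]$. We show that, outside an event of probability $o(1)$,

$$D(\mathbf x,\mathbf y)\le\frac{4\kappa M}{\delta_1}\,p\quad\text{whenever }\mathcal G,\mathcal G'\text{ hold and }(\mathbf x,\mathbf y)\text{ is regular}.\tag{1.17}$$

By (1.12) we may assume that $\mathrm{TV}_0(\nu_1(\mathbf x_t),\nu_1(\mathbf x))\le\delta_1/12$ for all $|t|\le M$. Fix $\mathbf x,\mathbf y$ and define
$$p^+(z)=\Pr[h(z)\le0\mid\mathbf x,\mathbf y],\qquad p^-(z)=\Pr[h(z)\ge w\mid\mathbf x,\mathbf y].$$
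Call a pair $(z^+,z^-)$ of values of $F$ *admissible* if both lie in the same piece of $K_0$ and
$$p^+(z^+)+p^-(z^-)\le4Mp/\delta_1 .$$

For each $1\le t\le M$, couple $z^+\sim\nu_1(\mathbf x_t)$ with $z^-\sim\nu_1(\mathbf x_{-t})$ optimally for $\mathrm{TV}_0$. By $\mathcal G'$, they fail to share a piece of $K_0$ with probability at most
$$\frac{\delta_1}6+\frac{\delta_1}4+\frac{\delta_1}{12}=\frac{\delta_1}2.$$
The mean of $p^+(z^+)+p^-(z^-)$ is at most $2Mp$. By Markov's inequality, the pair is therefore admissible with probability at least $1-\delta_1$.

Let $Y$ be the finite set of all members of admissible pairs. It has mass at least $1-\delta_1$ under each $\nu_1(\mathbf x_t)$ with $0<|t|\le M$. Take $Y_0\subseteq Y$ from Lemma 2(b). Then
$$K_2\prec K_1\prec\bigcup_{0<|t|\le M}K_1(\mathbf x_t)\prec Y\prec Y_0,$$
and so $\operatorname{osc}_{K_2}h\le2\kappa^4\|h\|_{Y_0}$.

Choose at most $\kappa$ admissible pairs $(z_l^+,z_l^-)$ whose members include $Y_0$, and put
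$$\psi=\sum_l(z_l^+-z_l^-).$$
This vector does not depend on $\mathbf v,\mathbf a,\mathbf b$, and $|\psi|_0\le\kappa\varepsilon'$.

Except with conditional probability at most $4\kappa Mp/\delta_1$, we have $h(z_l^+)>0$ and $h(z_l^-)<w$ for every $l$. In that case
$$h(z_l^+)-h(z_l^-)\ge|h(z_l^+)|+|h(z_l^-)|-2w.$$
If in addition $(\mathbf a,\mathbf b)$ is narrow, then $\operatorname{osc}_{K_2}h>0$ and
$$u^T\psi\ge\|h\|_{Y_0}-2\kappa w\ge\frac{\operatorname{osc}_{K_2}h}{4\kappa^4}.$$
By (1.13) and the choice of $\varepsilon'$, we have $|u^T\psi_V|\le\operatorname{osc}_{K_2}h/(8\kappa^4)$. Hence $u^T\psi_W>0$. Using $\psi_W$ in the definition of $D$ proves (1.17).

**Step 6. Irregular pairs carry little weight.** The function $D$ may be concentrated on an exponentially small set of directions $\mathbf y$. So it is not enough to know that irregular pairs are rare. We must show that they are rare when weighted by $D$.

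Let $\mathcal G''$ be the event that $\mathcal G$ holds and $\mathrm E_{\mathbf y}D\ge\sigma/2$. Put $\tilde D=\sigma D/(2\,\mathrm E_{\mathbf y}D)$ on $\mathcal G''$, and $\tilde D=0$ elsewhere. Then $0\le\tilde D\le1$, $\tilde D\le D$ on $\mathcal G$, and $\mathrm E_{\mathbf y}\tilde D=\frac\sigma2\mathbf 1_{\mathcal G''}$. By (1.11) and (1.14),

$$\mathrm E[\tilde D\,\mathbf 1_{\mathcal G'}]\ge\frac\sigma2\Big(\frac1{2S}-\Pr[R>\sigma/2]\Big)\ge\frac\sigma{4S}-4\bar q-o(1).\tag{1.18}$$

Fix $\mathbf y$ and all levels except $\ell_1$. Then $\phi=\tilde D(\cdot,\mathbf y)$ is a fixed periodic function, to which Lemma 5 applies with the random level $\ell_1$.

Let $I(\mathbf x)$ be the indicator that $(\mathbf x,\mathbf y)$ is irregular. The step $r_1\hat{\mathbf y}$ belongs to the grid of level $\ell_1$, so $I$ is constant on cells of that level. Lemma 2(a) gives $\sum_{t=1}^MI(\mathbf x_t)\le\kappa$. Using translation invariance and then Lemma 5,
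$$\begin{aligned}\mathrm E[\phi I]=\mathrm E[\phi_{\ell_1}I]&=\frac1M\sum_{t=1}^M\mathrm E[\phi_{\ell_1}(\mathbf x_t)I(\mathbf x_t)]\\&\le\frac1M\,\mathrm E\Big[\phi_{\ell_1}(\mathbf x)\sum_{t=1}^MI(\mathbf x_t)\Big]+o(1)\le\frac\kappa M\,\mathrm E\phi+o(1).\end{aligned}$$
Averaging over the variables that were fixed gives
$$\mathrm E[\tilde DI]\le\frac\sigma{8\kappa}+o(1)\le\frac\sigma{8S}+o(1).$$
Subtract this from (1.18) and apply (1.17), recalling that $\mathrm Ep\le\bar q$. We obtain

$$\frac\sigma{8S}\le\Big(4+\frac{4\kappa M}{\delta_1}\Big)\bar q+o(1).\tag{1.19}$$

Whichever index was chosen in Step 2, $\delta_1\ge(40\kappa^3)^{-2S-1}$. Both $S\log\kappa$ and $k/S$ are $O(\Lambda)$. Combining (1.19) with (1.8) and letting $N\to\infty$ gives $q\ge e^{-C\Lambda}\min\{\rho,\frac12\}^k$. □

**Remark.** Inequality (1.19) holds for every deterministic map, with a uniform error term. Taking $N$ large therefore gives a single distribution on finitely many angles $\angle\mathbf{bac}\le\theta$ on which every map flips with probability at least $e^{-O(\Lambda)}\min\{\rho,\frac12\}^k$. So the lower bound also holds for maps fitted to this distribution.

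*Proof of part 3.* By (R1), $e^{-k^2/d}\sin^k\theta\le\rho^k\le\sin^k\theta$. By (1.3), $f_k(\theta)$ is within a factor $\pi k$ of $\sin^k\theta$. Both assertions now follow from parts 1 and 2, after enlarging $C$. ■

### 1.3. Geometric Interpretation

By (1.5), the angles $\tau$ and $\beta$ are the legs of a right spherical triangle with hypotenuse $\theta$. A projection typically flips an angle when one of its sides comes within $\tau$ of the kernel and the other lies within $\beta$ of the nearest kernel direction. Thus $\rho^k$ is, up to lower order factors, the measure of a tube times a ratio of two caps, for the best such triangle.

The competing quantity $2^{-k}$ is the fraction of a convex body occupied by a copy of half its size. The cap whose measure is $f_k(\theta)$ has a rim of radius $\sin\theta$. When $d/k\to\infty$, the two rates meet when this radius is one half.

When $k\to\infty$ with $k/d\to\mu>0$, the rates meet at the unique angle satisfying $\rho(\theta,\mu)=1/2$. By (R1), this angle increases from $30^\circ$ to $2\arctan\frac12\approx53.13^\circ$ as $\mu$ goes from 0 to 1. Below it, orthogonal projection has the optimal rate. Above it, the optimal rate is attained by a map that ignores the positions of the points.

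## 2. Discussion

Durrant and Kabán [8] computed $f_k(\theta)$, and interpreted it as the probability that a given angle of a deterministic triangle becomes obtuse after Gaussian projection. Theorem 1 says how far that guarantee can be improved by changing the map. Part 1 follows from a calculation and the acute sets of Gerencsér and Harangi [9]; random sampling from those sets also appears in the work of Kupavskii and Zakharov [13]. The contribution here is part 2, which matches these constructions for every acute angle and every $k<d$.

Lower bounds for the Johnson–Lindenstrauss lemma, both for random linear maps [12] and for arbitrary embeddings [14], require distances to be preserved. Closer to our question are the lower bounds on the exact and approximate sign-rank of large-margin halfspaces by Hatami, Hosseini and Meng [11], Chornomaz, Moran and Waknine [4], and Bindua, Hatami, Karimi and Robere [2]. These require both positive and negative dot products to keep their signs. A hash onto an acute set never produces an obtuse angle, so such bounds do not cover the maps allowed in (1.1). In the other direction, Drivas and Retakh [6] use the bounded size of acute sets to bound from below the probability that three independent, identically distributed points form an obtuse triangle. That setting does not cover maps, such as projections, which exploit the position of a thin triangle.

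Several ideas in the proof come from earlier work. Lemma 3 rests on the packing argument of [5]. Lemma 4 combines a Borsuk–Ulam argument with convexity at the error level $1/(m+1)$, as is done in [4], and makes it quantitative through Gromov's waist theorem [10, 1]. Lemma 2 is in the spirit of outlier removal [7]. Finding a good scale by orthogonality, as in Lemma 5, is a standard device, used for example by Bourgain [3].

Two questions remain open. First, we do not know whether the factor $e^{-C\Lambda}$ can be replaced by an inverse polynomial in $k$. Second, our lower bound uses a range of angles up to $\theta$, and triangles with very unequal sides. It does not determine the optimal rate when only one shape has to be protected, for example the isosceles triangles with a given small apex angle.

## Appendix

Write $s=\sin\theta$, $c=\cos\theta$ and $\eta(\mu)=-\mu\log\mu-(1-\mu)\log(1-\mu)$.

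*Proof of (R1).* Monotonicity in $\theta$ is clear from (1.2). Put
$$G(\mu)=2\mu\log\rho(\theta,\mu)=\max_{T>0}\Big\{\mu\log\frac{s^2T}{1+c^2T}-\log(1+T)+\eta(\mu)\Big\}.$$
The expression in braces is strictly concave in $\log T$, and its maximiser satisfies

$$\mu=\frac{T(1+c^2T)}{1+T}.\tag{A.1}$$

The right side increases from 0 to 1 as $T$ goes from 0 to $1/c$. It follows that $G(0+)=0$ and $\rho(\theta,1)=s/(1+c)=\tan(\theta/2)$. Differentiating at the maximiser gives
$$e^{G'(\mu)}=\frac{s^2T}{1+c^2T}\cdot\frac{1-\mu}\mu=s^2\,\frac{1-c^2T^2}{(1+c^2T)^2}.$$
This decreases from $s^2$ as $\mu$ grows. Hence $G(\mu)/\mu$ decreases from $\log s^2$, which gives monotonicity in $\mu$ and $\rho(\theta,\mu)\le s$.

For the lower bound take $T=\mu$. Since $e^{\eta(\mu)/\mu}\ge e^{1-\mu}/\mu$,
$$\rho(\theta,\mu)^2\ge s^2e^{1-\mu}(1+\mu)^{-1-1/\mu}\ge s^2e^{-2\mu}.$$

*Proof of (R2).* Let $\mu=m/d$. By definition,
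$$\max J_m=B_m^{-1}e^{-d\eta(\mu)/2}\rho(\theta,\mu)^m,$$
and the maximiser is given by (A.1). For $T\le1/c$ we have $(1+c^2T)/(1+T)\ge c$, so $T\le\mu/c$. By Stirling's formula, $B_m^{-1}e^{-d\eta(\mu)/2}$ is within absolute constant factors of $\sqrt{m(d-m)/d}$. This number lies between $1/\sqrt2$ and $\sqrt m$.

*Proof of (R3).* Let $\mu=k/d$, and note that $c^2\ge1/4$. We have
$$\frac{d\log J_k}{d\log T}=\frac k2\Big(\frac1{1+c^2T}-\frac T{\mu(1+T)}\Big).$$
For $T\le\mu/4$ this is at least $\frac k2(\frac45-\frac14)\ge\frac k4$. For $T\ge8\mu$ it is at most
$$\frac k2\Big(\frac1{1+2\mu}-\frac8{1+8\mu}\Big)\le-\frac k6 .$$
Integrating over the three ranges of $T$ gives
$$\int_0^\infty J_k(T)\,\frac{dT}T\le\Big(\frac4k+\log32+\frac6k\Big)\max J_k\le14\max J_k .$$
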